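# On the Cost of Reducing Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice reduction shrinks an unconstrained submodular problem by repeatedly fixing the elements whose marginal gains have a constant sign. It uses $O(n^2)$ function evaluations, and Mei, Zhang and Lu proposed adding random modular noise so that it fixes more elements. We ask how many evaluations reduction really needs. Without noise, the answer is $\Theta(n^2)$ for maximization, and the same up to a factor $\log^2 n$ for minimization. Moreover, there are maximization problems that reduce to $O(\log n)$ elements, yet on which no algorithm with $o(n^2)$ evaluations can safely fix a constant fraction of the elements. Noise removes the quadratic barrier. At perturbation scale $t$, both reduced lattices can be computed exactly with $\tilde O(n+\Gamma/t)$ expected evaluations, where $\Gamma$ is the total range of the marginal gains. For maximization, this trade-off is optimal up to logarithmic factors.

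## 1 INTRODUCTION

An element whose marginal gain has the same sign throughout a lattice can be fixed without losing any optimum. Iterating this observation gives one reduction algorithm for submodular minimization [2, 3] and one for maximization [4]. Mei, Zhang and Lu [1] call them A1 and A2. Since both algorithms often fix nothing, those authors first perturb the function with random modular noise. They bound the resulting gain in reduction rate and the loss in solution quality.

Reduction is meant to save work, so its own cost also matters. A1 and A2 may run for $n$ rounds and recompute every remaining marginal gain in each. To our knowledge, the resulting $O(n^2)$ bound is the best available, with or without perturbation, and no lower bound has been proved. This is expensive for a preprocessing step: a $1/2$-approximate maximizer of a nonnegative submodular function takes only $O(n)$ evaluations [5].

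In this paper we ask whether the quadratic cost is necessary, and whether perturbation affects it. There are three contributions.

Firstly, we show that the noise of [1] also makes reduction cheap. A lazy algorithm reproduces A1 or A2 exactly with $\tilde O(n+\Gamma/t)$ expected evaluations (Theorem 1). This is nearly linear throughout the range of scales that [1] found useful.

Secondly, we prove a matching lower bound for A2 (Theorem 2). We also show that no other safe reduction can match the power of A2 at subquadratic cost (Theorem 3).

Finally, we prove that the output of A1 requires $\Omega(n^2/\log^2 n)$ evaluations without noise (Theorem 4). All three lower bounds hold for randomized algorithms.

Section 2 sets up the problem, Section 3 presents the lazy algorithm, and Section 4 proves the bounds. Section 5 discusses earlier work and Section 6 concludes. Two probabilistic propositions are proved in the appendix.

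## 2 REDUCTION COST

### 2.1 Notations and Definitions

Let $|N|=n\ge2$ and let $f:2^N\to\mathbb R$ be submodular. Write $f(B|X)=f(X\cup B)-f(X)$, and identify an element with its singleton. The lattice $[S,T]=\{X:S\subseteq X\subseteq T\}$ has *reduction rate* $1-|T\setminus S|/n$. The *cost* of an algorithm is its number of evaluations of $f$. Define
$$\Delta_i=f(i|\emptyset)-f(i|N-i),\qquad \Gamma=\sum_{i\in N}\Delta_i .$$

A *perturbation of scale $t$* is a modular function $r$ whose values $r(i)$ are independent and have densities bounded by $1/(2t)$. The uniform noise on $[-t,t]$ used in [1] is an example. Throughout, $g=f+r$.

### 2.2 Algorithms

Both reductions start from $[X_0,Y_0]=[\emptyset,N]$. Let $W_k=Y_k\setminus X_k$ be the set of undecided elements. On input $g$, round $k$ computes
$$U_k=\{i\in W_k: g(i|X_k)<0\},\qquad D_k=\{i\in W_k: g(i|Y_k-i)>0\},$$
and updates the lattice by
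$$\text{A1: } [X_{k+1},Y_{k+1}]=[X_k\cup U_k,\;Y_k\setminus D_k],\qquad \text{A2: } [X_{k+1},Y_{k+1}]=[X_k\cup D_k,\;Y_k\setminus U_k].$$
The lattices stop changing by index $n$, and $[X_n,Y_n]$ is the output. The output of A1 contains every minimizer of the input, and that of A2 contains every maximizer [1, Proposition 1].

To measure how marginal gains fall during a run, put
$$\bar f(Z)=f(Z)-\sum_{i\in Z}f(i|N-i),\qquad d_k(B)=\bar f(B|X_{k-1})-\bar f(B|X_k)\quad(1\le k\le n).$$

**Proposition 1.**

(a) *Each $d_k$ is nondecreasing on $2^N$, and $d_k(\emptyset)=0$.*

(b) *$\sum_k d_k(B)\le\sum_{i\in B}\Delta_i$ for every $B$.*

(c) *If $\tau\le k$ and $B\cap X_k=\emptyset$, then $g(B|X_\tau)-g(B|X_k)=\sum_{j=\tau+1}^k d_j(B)$.*

*Proof.* The function $\bar f$ is nondecreasing and submodular. So $\bar f(i|Z)$ is nonincreasing in $Z$, even if $Z$ is allowed to contain $i$. Hence
$$d_k(B+i)-d_k(B)=\bar f(i|X_{k-1}\cup B)-\bar f(i|X_k\cup B)\ge0,$$
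which gives (a). The sum in (b) telescopes to at most $\bar f(B|\emptyset)\le\sum_{i\in B}\Delta_i$. In (c), the modular function $g-\bar f$ cancels. ∎

By (a) and (c), four evaluations bound the fall in the marginal gain of every element of $B$ at once.

## 3 LAZY REDUCTION

We describe how to find the sets $U_k$. The sets $D_k$ are found by a second copy of the same procedure, applied to $Z\mapsto g(N\setminus Z)$ along the increasing sets $N\setminus Y_k$. Complementation preserves submodularity, the numbers $\Delta_i$ and the perturbation scale, so the same analysis covers both copies.

Let $h=\lceil\log_2n\rceil$ and $s_\ell=2^{\ell-h}t$ for $1\le\ell\le h$. To *inspect* $i$ in round $k$ is to evaluate $g(i|X_k)$ and reset the *level* of $i$. The new level is the largest $\ell$ with $g(i|X_k)\ge s_\ell$, or $0$ if there is none. By submodularity, levels never increase.

Fix a binary tree of height $h$ whose leaves are the elements of $N$, and identify each node with its set $V$ of leaves. Each node keeps a time stamp $\tau_\ell(V)$ for every level $\ell\ge1$. Round $0$ inspects all elements, which gives $U_0$, and sets all stamps to $0$.

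> **Lazy reduction, round $k\ge1$**
> 1. For $\ell=h,h-1,\dots,1$, call Visit$(\ell,N)$.
> 2. Inspect every element of $W_k$ at level $0$. Report those with negative marginal gain as $U_k$.
>
> **Visit$(\ell,V)$**
> 1. Let $B$ be the set of elements of $V\cap W_k$ at level $\ell$.
> 2. Return unless (i) some element of $B$ entered level $\ell$ in this round, or (ii) $g(B|X_{\tau_\ell(V)})-g(B|X_k)>s_\ell/(h+1)$.
> 3. *Open* $V$: set $\tau_\ell(V)\leftarrow k$. If $V$ is a leaf, inspect its element. Otherwise visit both children at level $\ell$.

Levels are processed downwards. So if an element enters a level $\ell\ge1$, rule (i) opens its whole path at that level in the same round.

**Proposition 2.** *For every $r$, lazy reduction finds each $U_k$ correctly.*

*Proof.* Suppose $i\in W_k$ has level $\ell\ge1$ at the end of round $k$. We must show that $g(i|X_k)\ge0$.

Let $V_0\supset\dots\supset V_e=\{i\}$ be its path from the root, where $e\le h$. Let $\tau_0\ge\dots\ge\tau_e$ be the stamps of these nodes at level $\ell$, and put $\tau_{-1}=k$. Element $i$ was inspected in round $\tau_e$, and by rule (i) it entered level $\ell$ no later than that round. Thus $g(i|X_{\tau_e})\ge s_\ell$.

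If $\tau_a<\tau_{a-1}$, then in round $\tau_{a-1}$ the node $V_a$ was visited with stamp $\tau_a$ and with $i\in B$, and it was not opened. Proposition 1(a) and (c) give
$$g(i|X_{\tau_a})-g(i|X_{\tau_{a-1}})\le s_\ell/(h+1).$$
This also holds if the two stamps are equal. Summing over $a=0,\dots,e$ proves the claim. ∎

The noise is therefore needed only to bound the cost.

## 4 THEORETICAL ANALYSIS

### 4.1 Cost with Perturbation

The test in rule (ii) can give false alarms, because $g(B|X)$ may fall while every individual marginal gain in $B$ stays constant. Low levels have tiny tolerances, so they appear to be the most costly. We show that they behave like correspondingly sparse random sets, although the noise that selects them also drives the run.

For $1\le k\le n$, define $B_k(s)=\{i\in W_k:g(i|X_{k-1})<s\}$.

**Proposition 3.** *Let $0<s\le2t$ and $p=s/(2t)$. Then $\mathbb E|B_k(s)|\le pn$, and for every fixed $V\subseteq N$,*
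$$\mathbb E\sum_{k=1}^n d_k\big(B_k(s)\cap V\big)\le p\Big(1+\ln\frac1p\Big)\sum_{i\in V}\Delta_i .$$

*Proof.* Let $\mathcal F_k$ be the history of the lattices up to index $k$. The event that a given history occurs is an intersection of conditions, each involving a single $r(i)$. For $i\in W_k$ these conditions are nested, and they amount to
$$r(i)\in J_k(i)=[-f(i|X_{k-1}),\,-f(i|Y_{k-1}-i)].$$
So given $\mathcal F_k$, the values $r(i)$ for $i\in W_k$ are independent, each conditioned on lying in $J_k(i)$.

Put $J_0(i)=\mathbb R$, and let $\mu_k(i)$ be the mass of $J_k(i)$ under the law of $r(i)$. Define $M_k(i)=1/\mu_k(i)$ if $i\in W_k$, and $M_k(i)=0$ otherwise. For $i\in W_k$, the interval $J_{k+1}(i)$ is determined by $\mathcal F_k$, and
$$\Pr[i\in W_{k+1}\mid\mathcal F_k]=\mu_{k+1}(i)/\mu_k(i).$$
Hence $M_k(i)$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\Pr[\max_kM_k(i)\ge x]\le1/x$.

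An element $i\in W_k$ lies in $B_k(s)$ only if $r(i)$ is within $s$ of the left end of $J_k(i)$. Given $\mathcal F_k$, the elements therefore belong to $B_k(s)$ independently, with probabilities at most $pM_k(i)$. This proves the first claim.

For the second, take independent uniform variables $\zeta_i\in[0,1]$, independent of $r$, and set
$$R_k=\{i:\zeta_i<pM_k(i)\},\qquad R=\bigcup_kR_k .$$
Given $\mathcal F_k$, the set $R_k$ stochastically dominates $B_k(s)$, and $d_k$ is a fixed nondecreasing function. By Proposition 1,
$$\mathbb E\sum_kd_k(B_k(s)\cap V)\le\mathbb E\sum_kd_k(R_k\cap V)\le\mathbb E\sum_kd_k(R\cap V)\le\sum_{i\in V}\Delta_i\Pr[i\in R].$$
Finally, $\Pr[i\in R]\le\int_0^1\min\{1,p/x\}\,dx=p(1+\ln(1/p))$. ∎

**Theorem 1.** *For every submodular $f$ and every perturbation of scale $t$, lazy reduction computes the entire run of A1, or of A2, on $f+r$ at expected cost*
$$O\Big(n\log^2n+\frac\Gamma t\log^4n\Big).$$

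*Proof.* A visit or an inspection costs $O(1)$. There are at most $hn$ visits to the root, and every other visit is to a child of an opened node. It remains to count the inspections at level $0$ and the openings.

An element inspected at level $0$ in round $k$ has either just entered that level or lies in $B_k(s_1)$. Since $s_1/(2t)\le1/n$, Proposition 3 bounds the expected number of these inspections by $2n$.

Each element enters each level at most once. So rule (i) causes at most $nh(h+1)$ openings.

Now suppose that $V$ is opened at level $\ell<h$ in round $k$ by rule (ii) alone, and let $\tau$ be its previous stamp. No element of the tested set $B$ entered level $\ell$ after round $\tau$, since that would have opened $V$ by rule (i). Thus $g(i|X_\tau)<s_{\ell+1}$ for all $i\in B$, and so $B\subseteq B_j(s_{\ell+1})$ for $\tau<j\le k$. By Proposition 1,
$$\frac{s_\ell}{h+1}<\sum_{j=\tau+1}^kd_j\big(B_j(s_{\ell+1})\cap V\big).$$
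Different openings of $V$ at level $\ell$ use disjoint ranges of $j$. Apply Proposition 3 with $p=s_\ell/t$, for which $1+\ln(1/p)\le h+1$. The expected number of such openings is at most $(h+1)^2\sum_{i\in V}\Delta_i/t$. For $\ell=h$ the same bound follows directly from Proposition 1(a) and (b), because $s_h=t$.

Each element lies in at most $h+1$ nodes. Summing over nodes and levels gives at most $h(h+1)^3\Gamma/t$ openings in expectation. ∎

**Remark 1.** The lower bound on the reduction rate in [1, Theorem 1] is derived through the quantity $1-\Gamma/(2tn)$, which is positive only if $\Gamma/t<2n$. The speedups reported in [1] occur at $t\ge0.3M$, where $M$ is the largest absolute marginal gain, and then $\Gamma/t<7n$. In both regimes, Theorem 1 gives cost $O(n\log^4n)$.

**Remark 2.** The plain algorithms can remain quadratic when $\Gamma/t=O(n)$. Take $n$ odd, uniform noise with $t=1/2$, and
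$$f(X)=\sum_{i\in X}w_i-2\,|\{i:i,i+1\in X\}|,\qquad w_1=-1.$$
For A1, let every other $w_i$ be $1$. For A2, raise $w_i$ to $3$ for even $i$. In each case $\Gamma\le4n$, and the $n$ elements are fixed one per round.

### 4.2 Lower Bounds for Maximization

Let $n=2m$ with $m$ even, and split $N$ into known halves $P$ and $Q$. Choose hidden, independent, uniformly random orderings $p_1,\dots,p_m$ and $q_1,\dots,q_m$. Write $P_i$ and $Q_i$ for the sets of the first $i$ elements, and $\sigma_i=(p_1,\dots,p_i;q_1,\dots,q_i)$. An element is *late* if its index exceeds $m/2$.

Both lower bounds rest on the following game. A *probe* is a pair $(p,C)$ with $p\in P$, $C\subseteq Q$ and $|C|>m/2$, or such a pair with $P$ and $Q$ exchanged. If $p=p_i$ and $C\cap Q_{i-1}=\emptyset$, the probe is *positive* and reveals $\sigma_i$. Otherwise the answer is only "negative". A positive probe has $i\le m/2$, so all answers are determined by $\sigma_{m/2}$. The *depth* of a run is the largest $i$ for which $\sigma_i$ was revealed.

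**Proposition 4.** *Consider a deterministic strategy that makes at most $T$ probes.*

(a) *It reaches depth at least $d$ with probability at most $e^{12T/m}(2/3)^d$.*

(b) *Suppose it then names a subset $Z$ of $P$ or of $Q$, and let $0<\rho\le1$. The probability that $|Z|\ge\rho m$ but $Z$ has fewer than $\rho m/8$ late elements is at most $2e^{12T/m-\rho^2m/16}$.*

The proof is in Appendix A. Our task is to embed this game in a submodular function so that one evaluation is worth only $O(1)$ probes.

Encode a set $X$ by $B=X\cap P$ and $C=Q\setminus X$, and write $f(B,C)$ for $f(X)$. Then $f$ is submodular exactly when its second differences within $B$ and within $C$ are nonpositive, and its mixed second differences are nonnegative.

**Proposition 5.** *Let $f$ be submodular. Suppose that $a\ge2$ and*
$$f(\{p\},C)-f(\emptyset,C)=a\,u_p(C)-1,\qquad f(B,\{q\})-f(B,\emptyset)=a\,u_q(B)-1,$$
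*where the functions $u_p,u_q$ take values in $\{0,1\}$ and vanish at $\emptyset$. Let all $|r(i)|<1$. Then round $k$ of A2 on $f+r$ excludes the undecided $p$ with $u_p(W_k\cap Q)=0$, includes the undecided $q$ with $u_q(W_k\cap P)=0$, and fixes nothing else.*

*Proof.* By induction, $X_k\subseteq Q\subseteq Y_k$. So $X_k$ is encoded by $(\emptyset,W_k\cap Q)$ and $Y_k$ by $(W_k\cap P,\emptyset)$. This gives
$$f(p|X_k)=a\,u_p(W_k\cap Q)-1,\qquad f(q|Y_k-q)=1-a\,u_q(W_k\cap P).$$
Also $f(p|Y_k-p)\le f(p|Q)=-1$ and $f(q|X_k)\ge f(q|Q-q)=1$. Adding $r$ changes none of these signs. ∎

**Theorem 2.** *Let $d$ be an integer with $10\le d\le n/8$. There is a distribution on integer-valued submodular functions, with all marginal gains $O(d)$ in absolute value, such that:*

1. *the reduction rate of A2 is either $2d/n$ or $1$, and no perturbation with all $|r(i)|<1$ changes it;*
2. *no algorithm of cost at most $nd/200$ determines this rate with probability $2/3$.*

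*Proof.* Let $z$ be a fair random bit. Put $\theta=m-2d\ge m/2$ and $\lambda(C)=\max\{0,|C|-\theta\}$. Set $u_{p_i}(C)=0$ if one of the following holds, and $u_{p_i}(C)=1$ otherwise:

- $|C|\le\theta$;
- $C\cap Q_{i-1}=\emptyset$, and either $i\le d$ or $z=1$.

Each $u_p$ is nondecreasing, and $0\le u_p\le\lambda\le2d$. Define
$$\phi(B,C)=-\binom{\lambda(C)+1}{2}+\begin{cases}0,&B=\emptyset,\\ u_p(C),&B=\{p\},\\ \lambda(C)-2d(|B|-1),&|B|\ge2.\end{cases}$$
We check the three kinds of second differences.

- *Within $B$.* Adding an element changes $\phi$ by a nonnegative amount if $|B|=0$, by an amount in $[-2d,0]$ if $|B|=1$, and by $-2d$ if $|B|\ge2$.
- *Mixed.* Adding $q$ to $C$ changes the three cases by $0$, by $u_p(C+q)-u_p(C)$, and by $\lambda(C+q)-\lambda(C)$. These are in nondecreasing order, because $u_p$ can change only if $|C+q|>\theta$.
- *Within $C$.* If the largest of the four sets has size at most $\theta$, the second difference is zero. Otherwise the binomial term contributes $-1$ and the other term contributes at most $1$.

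Thus $\phi$ is submodular. Define $u_q$ and $\phi'$ by exchanging the two sides, and let
$$f(B,C)=2\phi(B,C)+2\phi'(C,B)-|B|-|C|.$$
All marginal gains are $O(d)$. Since $\phi'(C,\{p\})=\phi'(C,\emptyset)$, and symmetrically, Proposition 5 applies with $a=2$.

A2 therefore fixes the pairs $(p_1,q_1),(p_2,q_2),\dots$, one per round. If $z=0$, it stops after $d$ pairs. If $z=1$, it continues until $\theta$ elements remain on each side, and then fixes them all.

For the second claim, we may assume by averaging that the algorithm is deterministic. When $z=0$, each evaluation can be simulated with at most one probe. The run for $z=1$ is identical unless this simulation reaches depth greater than $d$. By Proposition 4(a) with $T=md/100$, that has probability at most $e^{0.12d}(2/3)^d<0.06$. So the algorithm guesses $z$ with probability at most $0.53$. ∎

These functions have $\Gamma=O(nd)$ and tolerate uniform noise of scale $1/2$. Let $G$ be at least a sufficiently large constant times $n$. Theorems 1 and 2, together with the plain algorithm, show that the worst-case cost of the output of A2 over instances with $\Gamma/t\le G$ is
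$$\tilde\Theta\big(\min\{G,n^2\}\big).$$
Without noise, taking $d=\lfloor n/8\rfloor$ shows that the cost is $\Theta(n^2)$.

One might hope to avoid this bound by returning a different lattice that still contains the optimum. The next theorem rules this out.

**Theorem 3.** *Fix $0<\rho\le1$. For large $n$, there is a distribution on integer-valued submodular functions with $|f|\le n^{O(1)}$ and a unique maximizer, such that:*

1. *A2 leaves only $O(\log n)$ elements undecided;*
2. *any algorithm of cost at most $\rho^2n^2/10^4$ has probability $o(1)$ of returning a lattice that has reduction rate at least $\rho$ and contains the maximizer.*

*Proof.* **Construction.** Let $L=\lceil24\ln m\rceil$, and let $H_P$ and $H_Q$ consist of the last $L$ elements of the two orderings. Every definition below is also made with the two sides exchanged.

Call $B\subseteq P$ *small* if $|B|\le2$ or $B\subseteq H_P$, and *large* otherwise. Set $u_{p_i}(C)=1$ if one of the following holds, and $u_{p_i}(C)=0$ otherwise:

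- $|C|>m/2$ and $C\cap Q_{i-1}\ne\emptyset$;
- $p_i\in H_P$ and $C\supseteq H_Q$.

Each $u_p$ is nondecreasing. Define
$$F(B,C)=\begin{cases}\sum_{p\in B}u_p(C),&B\text{ small},\ C\text{ large},\\ \sum_{q\in C}u_q(B),&B\text{ large},\ C\text{ small},\\ |C\cap H_Q|-L+1,&B=H_P,\ C\text{ small},\\ |B\cap H_P|-L+1,&B\text{ small},\ C=H_Q,\\ 0,&\text{otherwise.}\end{cases}$$
The third and fourth cases agree at $(H_P,H_Q)$, and $|F|\le L$.

Let $\pi_0=\pi_1=0$. Put $\pi_{b+2}=2\pi_{b+1}+1$ for $b\le L$, and $\pi_{b+2}=2\pi_{b+1}-\pi_b+1$ for $b>L$. For large $B$, set $\pi(B)=\pi_{|B|}$ and $\chi(B)=|B|$. For small $B$, set both to zero. With $K=16L^2$, let
$$f(B,C)=4L\,F(B,C)-|B|-|C|+K\chi(B)\chi(C)-3Km^2\big(\pi(B)+\pi(C)\big).$$
Since $\pi_m=O(2^Lm+m^2)$, the values are polynomially bounded.

**Submodularity.** Suppose $p\notin B$ and $B+p$ is small. Then
$$F(B+p,C)-F(B,C)=\begin{cases}u_p(C),&C\text{ large or }C=H_Q,\\ \mathbf 1[B+p=H_P]\,\big(|C\cap H_Q|-L+1\big),&\text{otherwise.}\end{cases}\tag{1}$$
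The sets $C$ in the first case form an upward-closed family, and the value in the second case is nonpositive. So (1) is nondecreasing in $C$. It is also nonincreasing in $B$ as long as $B+p$ stays small, because $H_P$ is a maximal small set. Note that every second difference of $4LF$ has absolute value at most $K$.

Consider a mixed second difference in $p$ and $q$. If $B+p$ or $C+q$ is small, then $F$ contributes a nonnegative amount, by (1) or its mirror image. So does the product term, since $\chi$ is nondecreasing. If both sets are large, the product term contributes at least $K$, which suffices.

Next consider a second difference in $p,p'\in P$. If $B+p+p'$ is small, only $F$ contributes, and (1) gives the right sign. If $B+p+p'$ is large, the second difference of $\pi$ is at least $1$: for $b=|B|\le L$ it is at least $\pi_{b+2}-2\pi_{b+1}=1$, and for $b>L$ all four sets are large. The other terms contribute at most $K+2Km^2\le3Km^2$, so the total is nonpositive. Differences within $C$ are symmetric.

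**The run of A2.** By (1), Proposition 5 applies with $a=4L$. The first $m/2$ rounds fix one pair $(p_i,q_i)$ each. The next round fixes everything except $H_P\cup H_Q$, and then A2 stops.

On the final lattice, $f=4LF-|B|-|C|$. This equals $2L$ at $(H_P,H_Q)$ and is nonpositive elsewhere. Since A2 preserves all maximizers, the unique maximizer is $X^*=H_P\cup(Q\setminus H_Q)$.

**Lower bound.** Again assume that the algorithm is deterministic. Let $f^0$ be given by the same formulas with three changes: "small" means size at most $2$, the third and fourth cases of $F$ are deleted, and the second clause in the definition of $u$ is deleted. An evaluation of $f^0$ takes at most two probes.

Call $B$ *revealing* if

- (α) $B\subseteq H_P$ and $|B|\ge3$, or
- (β) $B\supseteq H_P$ and $|B|\le m/2$.

If neither $B$ nor $C$ is revealing, then $f(B,C)=f^0(B,C)$. Here we use that for $|C|>m/2$ and $p_i\in H_P$, the first clause for $u_{p_i}$ already holds.

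Run the algorithm on $f^0$. This is a probing strategy with $12T/m\le0.0096\rho^2m$, and the run is determined by $\sigma_{m/2}$. Given $\sigma_{m/2}$, the sets $H_P$ and $H_Q$ are uniformly random $L$-subsets of the late elements on their sides.

A given query therefore satisfies (α) with probability at most $(2L/m)^3$. For (β), apply Proposition 4(b) to $P\setminus B$ with parameter $1/2$. Except with probability $e^{-\Omega(m)}$, if $|B|\le m/2$ then $B$ misses at least $1/8$ of the late elements of $P$. It then contains $H_P$ with probability at most $(7/8)^L\le m^{-3}$. A union bound over both sides and $O(m^2)$ queries shows that the runs on $f$ and $f^0$ agree with probability $1-o(1)$.

Now consider the lattice returned on $f^0$. Let $Z$ be the larger of two sets: the elements of $P$ that it excludes, and the elements of $Q$ that it includes. Suppose the lattice has rate at least $\rho$ and contains $X^*$. Then $Z$ misses $H_P\cup H_Q$, and at most $2L$ fixed elements lie outside the two sets. Hence $|Z|\ge\rho m-L\ge\rho m/2$. By Proposition 4(b) with parameter $\rho/2$, this event has probability at most
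$$2e^{0.0096\rho^2m-\rho^2m/64}+(1-\rho/8)^L=o(1).\qquad∎$$

### 4.3 Lower Bound for Minimization

The preceding constructions rely on A2 reading the gains of $P$ and of $Q$ at opposite ends of the lattice. In A1 each end evolves on its own, so we need a different construction. We hide the negative gains among random positive ones.

Let $L=\lceil\log_2n\rceil$ and $v=\lfloor n/4\rfloor$. A *random profile* on a set of between $0.9n$ and $n$ coordinates is a uniformly random vector $\xi$ with $L$ entries equal to $-1$, with $2v-2$ entries equal to $1$, and with all other entries equal to $3$. Write $\xi(Z)=\sum_{i\in Z}\xi_i$.

**Proposition 6.** *There are constants $c>0$ and $0<\varepsilon_0<0.1$ such that the following holds for large $n$. Suppose a deterministic strategy adaptively asks for $b=\lfloor cn/\log n\rfloor$ sums $\xi(Z_1),\dots,\xi(Z_b)$, with all $|Z_j|\le\varepsilon_0n$. Then with probability at least $1/2$, no $Z_j$ contains all the negative coordinates.*

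The proof is in Appendix B.

**Theorem 4.** *Fix $0<\varepsilon<1$. Deciding with probability $2/3$ whether A1 has reduction rate $1$ or at most $\varepsilon$ costs $\Omega(n^2/\log^2n)$, even when the values of $f$ are $O(n)$-bit integers.*

*Proof.* We may assume $\varepsilon\le\varepsilon_0$. Let $J=\lfloor\varepsilon n/(2L)\rfloor$, $\theta=\lfloor\varepsilon n\rfloor$ and $K_0=\emptyset$. For $k=1,\dots,J$, draw a fresh random profile $\xi^k$ on $N\setminus K_{k-1}$, and obtain $K_k$ by adding its negative coordinates to $K_{k-1}$. Let $\xi^{J+1}$ be constant on $N\setminus K_J$, equal to a fair random sign $z$. Put $w^k=3^{J+1-k}\xi^k$ and
$$f_0(X)=w^1(X)-\sum_{k=1}^J\mathbf 1[K_k\subseteq X]\sum_{i\in X\setminus K_k}\big(w_i^k-w_i^{k+1}\big).$$

For $i\notin K_k$ we have $w_i^k\ge3^{J+1-k}\ge w_i^{k+1}$. So $f_0$ is a modular function minus a nonnegative combination of the supermodular functions $\mathbf 1[K_k+i\subseteq X]$, and it is submodular. The contribution of each $i\in X$ telescopes to a single $w_i^k$. Hence $|f_0|\le\Lambda/3$, where $\Lambda=n3^{J+2}$. Define
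$$f(X)=\begin{cases}f_0(X),&|X|\le\theta,\\-\Lambda(|X|-\theta)^2,&|X|>\theta.\end{cases}$$
A second difference based at a set of size $\theta-1$ is at most $-\Lambda+3(\Lambda/3)=0$. At size $\theta$ it is at most $-2\Lambda+\Lambda/3$, and above that it equals $-2\Lambda$. So $f$ is submodular.

Every $f(i|N-i)$ is negative, so A1 keeps $Y_k=N$. For $k\le J+1$ and $i\notin K_{k-1}$, we have $f(i|K_{k-1})=w_i^k$. Hence $X_k=K_k$ for $k\le J$. If $z=1$, A1 then stops with rate at most $\varepsilon$. If $z=-1$, it fixes all remaining elements.

Run a deterministic algorithm with $z=1$. Put $T_0=1$. For $k\ge1$, let $T_k$ be the index of the first query that has size at most $\theta$ and contains $K_k$, or $\infty$ if there is none.

Queries larger than $\theta$ give no information. The answer to any other query $X$ before $T_k$ is determined by $\xi^1,\dots,\xi^{k-1}$ and the single sum $\xi^k(X\setminus K_{k-1})$. In particular, $T_{k-1}$ and the run up to it are determined by $\xi^1,\dots,\xi^{k-1}$. From query $T_{k-1}$ through query $T_k$, the algorithm acts on $\xi^k$ as a strategy of the kind in Proposition 6. Therefore
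$$\Pr\big[T_k\ge T_{k-1}+b\mid\xi^1,\dots,\xi^{k-1}\big]\ge\tfrac12 .$$
The number of indices $k$ for which this event holds dominates a binomial variable with parameters $J$ and $1/2$. So $T_J>Jb/4$ with probability at least $1-e^{-J/8}$. No answer before $T_J$ depends on $z$, and $Jb=\Omega(n^2/\log^2n)$. ∎

**Remark 3.** Exact submodular minimization is possible with $O(n^2\log n)$ evaluations [8]. In the worst case, then, the preprocessing step A1 alone costs that much, up to a factor $\log^3 n$. Theorem 4 is not a lower bound for minimization itself, since its functions are all minimized by $N$.

## 5 RELATED WORK

The first round of A1 appears in Fujishige [2]. Iyer, Jegelka and Bilmes [3] iterate it and relate its output to the local minima. A2 is Goldengorin's preliminary preservation algorithm [4], and the perturbation model is that of Mei, Zhang and Lu [1]. Pruning for constrained maximization [9, 10] is a different problem, in which only an approximately optimal solution has to survive.

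The closest algorithmic precedent is due to Chakrabarty, Lee, Sidford and Wong [6]. They observe that changes in marginal gains share a sign and can be summed with $O(1)$ evaluations, and they locate the changes with a binary tree. Our group test uses that idea. Their updates are exact for bounded integer functions and are unbiased estimates for real ones. Reduction needs the exact signs of real marginal gains, which the levels and Proposition 3 provide.

Lazy greedy [11] uses old marginal gains as upper bounds, whereas reduction needs lower bounds. Dividing a slack among several tests is familiar from distributed monitoring [12], and deferring the exposure of random thresholds is familiar from influence propagation [13]. Theorem 1 is a smoothed analysis in the sense of [14].

For submodular minimization, Chakrabarty, Graur, Jiang and Sidford [7] prove an $\Omega(n\log n)$ deterministic query bound and an $\Omega(n/\log n)$ bound on parallel rounds. Theorem 4 borrows their use of hidden layers of logarithmic size at geometrically decreasing scales. Their layers can be found by binary search, while each of ours costs $\Omega(n/\log n)$ evaluations. The correction terms in Section 4.2 play a role similar to their "submodularizer". The comparison with an uninformative oracle in Theorem 3 follows [15, 16].

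## 6 CONCLUSIONS

Lattice reduction has essentially quadratic worst-case cost, for both minimization and maximization. Random perturbation, introduced to make reduction fix more elements, also lowers its cost to $\tilde O(n+\Gamma/t)$, and for maximization this dependence on the scale is optimal.

For minimization we have not proved a lower bound in terms of $\Gamma/t$. Theorem 4 uses superpolynomially large values, and it remains open whether the output of A1 can be found at truly subquadratic cost for polynomially bounded integer functions. Our results count evaluations, and we have not tested lazy reduction experimentally.

## References

[1] J. Mei, H. Zhang, B.-L. Lu. On the reducibility of submodular functions. AISTATS, 2016.

[2] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[3] R. Iyer, S. Jegelka, J. Bilmes. Fast semidifferential-based submodular function optimization. ICML, 2013.

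[4] B. Goldengorin. Maximization of submodular functions: theory and enumeration algorithms. *European J. Oper. Res.*, 2009.

[5] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. FOCS, 2012.

[6] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC, 2017.

[7] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS, 2022.

[8] H. Jiang. Minimizing convex functions with integral minimizers. SODA, 2021.

[9] A. Nath, A. Kuhnle. Theoretically grounded pruning of large ground sets for constrained, discrete optimization. arXiv:2410.17945.

[10] A. Kuhnle. Submodular ground-set pruning: monotone tightness and a non-monotone separation. arXiv:2605.04428.

[11] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.

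[12] G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. SODA, 2008.

[13] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[14] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[15] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[16] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[18] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[19] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

## Appendix

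### A Proof of Proposition 4

The *pattern* of a run lists the times $j_1<\dots<j_e$ at which the depth increases, together with the new depths $k_1<\dots<k_e\le m/2$. Put $k_0=0$.

Fix a pattern and run the strategy against a scripted oracle, extending the strategy arbitrarily to inconsistent answers. At time $j_a$, the oracle answers positively and reveals $\sigma_{k_a}$. At other times, it answers truthfully if the probed element has already been revealed, and negatively otherwise.

The scripted probe at time $j_a$ is a function of $\sigma_{k_{a-1}}$. Let $E_a$ be the event that this probe really is positive with index $k_a$. This event is determined by $\sigma_{k_a}$.

Condition on $\sigma_{k_{a-1}}$, and by symmetry let the probe be $(p,C)$. The event $p=p_{k_a}$ has probability at most $2/m$. Independently, $C$ must avoid $Q_{k_a-1}$. As long as it has avoided all earlier elements, it avoids the next one with probability at most $1/2$, since $|C|>m/2$. Hence
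$$\Pr[E_a\mid\sigma_{k_{a-1}}]\le\frac4m\,2^{-(k_a-k_{a-1})},\qquad\text{and so}\qquad\Pr[E_1\cap\dots\cap E_e]\le\omega:=\Big(\frac4m\Big)^e2^{-k_e}.$$
If the true run has the given pattern, it coincides with the scripted run and all the $E_a$ occur. Summing over the choices of times and depth increments,
$$\sum_{\text{patterns}}\omega\,\Big(\frac32\Big)^{k_e}\le\Big(1+\frac4m\sum_{s\ge1}\Big(\frac34\Big)^s\Big)^T\le\exp(12T/m).\tag{2}$$
This proves (a).

For (b), fix a pattern with $k_e<\rho m/2$. The scripted output $Z$ and all the events $E_a$ are determined by $\sigma_{k_e}$. If $|Z|\ge\rho m$, then $Z$ contains at least a $\rho/2$ fraction of the unrevealed elements on its side. The $m/2$ late elements are a uniform sample from these. By Hoeffding's inequality for sampling without replacement [17], less than a $\rho/4$ fraction of the sample lies in $Z$ with probability at most $\exp(-\rho^2m/16)$.

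By (2), these patterns contribute at most $\exp(12T/m-\rho^2m/16)$ in total. By (a), the remaining patterns contribute at most $\exp(12T/m)(2/3)^{\rho m/2}$, which is smaller. ∎

### B Proof of Proposition 6

We use the lower bound for unique disjointness [18, 19]. Alice holds $x\subseteq[v]$ and Bob holds $y\subseteq[v]$, with $|x\cap y|\le1$. Any public-coin protocol that decides whether the sets meet, with error at most $1/3$, exchanges at least $\gamma v$ bits, for an absolute constant $\gamma>0$.

Suppose a strategy covers all the negative coordinates by one of its queries with probability greater than $1/2$. We build a protocol from it.

Each player pads their set to size $v$, using a separate block of $v$ new coordinates. They add $L-1$ numbered *planted* coordinates to both sets, and add unused coordinates to reach the required dimension. They then permute all coordinates by a public random permutation. Set
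$$\xi_i=3-2\cdot\mathbf 1[i\in x]-2\cdot\mathbf 1[i\in y].$$
If the original sets meet, $\xi$ is a random profile. The players simulate the strategy with $O(\log n)$ bits per query, and answer "disjoint" if it receives impossible answers.

Next they choose a public uniform $a\in\{0,\dots,L-1\}$. They pick a uniformly random query among those containing the first $a$ planted coordinates, and answer "disjoint" if there is none. Alice sends her bits on that query, and Bob reports whether it contains a common coordinate that was not planted. The protocol never errs on disjoint inputs.

Suppose the inputs meet. List the negative coordinates as $e_1,\dots,e_L$ by inserting the true intersection after the first $a$ planted ones. Because of the random permutation, the law of $(\xi,e_1,\dots,e_L)$ does not depend on $a$. Let $n_j$ count the queries containing $e_1,\dots,e_j$, so that $n_0=b$. With probability greater than $1/2$ we have $n_L\ge1$. In that case the conditional probability of finding the intersection is
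$$\frac1L\sum_{a=0}^{L-1}\frac{n_{a+1}}{n_a}\ge\Big(\frac{n_L}{n_0}\Big)^{1/L}\ge b^{-1/L}\ge\frac12,$$
by the inequality of arithmetic and geometric means.

The protocol therefore finds the intersection with probability at least $1/4$. Four independent repetitions have error at most $(3/4)^4<1/3$. They exchange $O(b\log n+\varepsilon_0n)$ bits, which is less than $\gamma v$ when $c$ and $\varepsilon_0$ are small enough. This is a contradiction. ∎
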